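\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ozn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{nas}{Corollary}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{zau}{Remark}[section]
\newtheorem{exm}{Example}[section]

\newcommand{\E}{\mathsf E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Extrapolation problem for continuous time stochastic processes with periodically correlated increments: sharp bounds for the inverse density formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mean square optimal linear estimation of a functional of the future of a process with periodically correlated increments. A known solution inverts the block Toeplitz matrix of the inverse spectral density of the generated infinite dimensional sequence. It rests on a trace condition which no such density satisfies. We assume instead that the entries of the matrix are finite and that a subsequence of the functions $-\log(1-\rho_n^2)$ is bounded in $L_1$, where $\rho_n$ is the maximal coherence between the components $0,\dots,n$ and the remaining ones. The weak limits of these functions determine a singular measure $\sigma$. If $\sigma=0$, the finite sections of the matrix yield the optimal estimate and its error. In general, for a functional of $N+1$ periods, their limit understates the error by at most an explicit factor $\Gamma_N(\sigma)$. This factor is the best possible for every $N$ and every finite singular measure $\sigma$. We derive a regularized formula for arbitrary spectral densities and functionals with absolutely summable coefficients, and give an application to least favourable errors.
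\end{abstract}

\textbf{Keywords}: Periodically Correlated Increments, Mean Square Error, Minimality Condition, Maximal Coherence, Singular Inner Function

\vspace{2ex}
\textbf{AMS 2020 subject classifications.} Primary: 60G10, 60G25. Secondary: 62M20, 47B35, 30J15

\section*{Introduction}

This article is concerned with prediction of a process $\xi(t)$, $t\in\mathbb R$, whose increments of order $d$ and step $\tau T$ are periodically correlated with period $T$. The process is observed for $t<0$, and the quantities to be estimated are
\[
A\xi=\int_0^\infty a(t)\xi(t)\,dt,\qquad A_{NT}\xi=\int_0^{(N+1)T}a(t)\xi(t)\,dt .
\]
The model joins the periodically correlated processes of Gladyshev \cite{Glad} with the processes with stationary increments, for which we refer to the book \cite{LMbook}.

The use of the inverse spectral density in estimation goes back to the theory of minimal sequences of Kolmogorov \cite{Kolm}; see Rozanov \cite{Roz} for finite dimensional vector sequences. The underlying duality was developed by Urbanik \cite{Urb} and by Kasahara, Pourahmadi and Inoue \cite{KPI}, among others. Yafaev \cite{Yaf} studied the unbounded Toeplitz forms which arise in the scalar case.

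In infinite dimension, prediction theory has relied mostly on factorization. Devinatz \cite{Dev} factorized operator densities under logarithmic integrability of the norm of the inverse. Douglas \cite{Doug} and Nakazi \cite{Nak} obtained further conditions. Suciu and Valu\c{s}escu \cite{SV} described the prediction error through the maximal outer function. Bingham \cite{Bing} surveys this theory.

Luz and Moklyachuk \cite{LM23} cut the increment process into periods and obtain an infinite dimensional stationary sequence with spectral density $w(\lambda)=|1-e^{i\lambda\tau}|^{2d}\lambda^{-2d}f(\lambda)$. Their main theorem \cite[Theorem 2.3]{LM23} needs no factorization. It gives the error as
\begin{equation}\label{old}
\la \mathbf F^{-1}\mathbf b,\mathbf b\ra,
\end{equation}
together with a formula for the estimate. Here $\mathbf F$ is the block Toeplitz matrix of $w^{-1}$, and $\mathbf b$ is computed from $a(t)$. The hypothesis, whose analogue is also used for noisy observations in \cite{LM24}, is
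\begin{equation}\label{oldmin}
\int_{-\pi}^{\pi}\operatorname{Tr}w^{-1}(\lambda)\,d\lambda<\infty .
\end{equation}
This condition is never fulfilled, since each of the infinitely many diagonal entries of $w^{-1}(\lambda)$ is at least $1/\|w(\lambda)\|$. The obvious repair is to require only that each entry of $\mathbf F$ be finite, and to read \eqref{old} as the limit $\Delta^\circ$ over finite sections. We shall see that the repaired statement is false.

We determine how far $\Delta^\circ$ can be from the true error $\Delta$. Let $\rho_n(\lambda)$ be the maximal coherence between the components $0,\dots,n$ of the sequence and all the others. Suppose that the entries of $\mathbf F$ are finite and that the measures $-\log(1-\rho_n^2)\,d\lambda/2\pi$ have a finite weak limit point. Let $\sigma$ be the common singular part of all such limit points. Then, for the functional $A_{NT}\xi$,
\[
\Delta^\circ\le\Delta\le\Gamma_N(\sigma)\,\Delta^\circ ,
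\]
where $\Gamma_N(\sigma)$ is the squared norm of an explicit matrix of order $N+1$. If $\sigma=0$, the formulas of \cite{LM23} for the error and the estimate are exact, for infinite horizon as well (Theorem \ref{main}). For every $N$ and every finite singular $\sigma$ the constant cannot be lowered, and it exceeds one when $\sigma\ne0$ (Theorem \ref{sharp}).

To our knowledge these two theorems are new. The duality in Lemma \ref{dual} is classical, and so is the device of damping unbounded functions by outer multipliers. Part (b) of Corollary \ref{suff} is close to the results of \cite{Dev,Doug}. Theorem \ref{main}, however, also covers densities which are not comparable with a diagonal operator at any frequency. The equality $\Delta=\Delta^\circ$ expresses the completeness of one mixed biorthogonal system; see Semenov \cite{Sem} for problems of this kind with scalar weights.

Section 1 introduces the generated sequences. In subsection 2.1 we describe the optimal estimate by duality. The main theorem is proved in subsection 2.2, and its sharpness in subsection 2.3. Section 3 treats least favourable errors in the minimax setting, which originates with Grenander \cite{Gren}.

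\section{Processes with periodically correlated increments and generated vector stationary sequences}

Random variables are complex valued, and inner products are linear in the first argument. Fix $T>0$ and positive integers $d,\tau$, and put
\[
\eta(t)=\xi^{(d)}(t,\tau T)=\sum_{l=0}^d(-1)^l\binom dl\xi(t-l\tau T).
\]

\begin{ozn}
The process $\xi$ has periodically correlated increments if $\eta$ is a measurable centred process such that $\int_0^T\E|\eta(t)|^2dt<\infty$ and
$\E\eta(t+T)\overline{\eta(s+T)}=\E\eta(t)\overline{\eta(s)}$ for all $t,s$.
\end{ozn}

Let $\cH$ be the closed span of the variables $\int x(t)\eta(t)dt$, where $x\in L_2(\mathbb R)$ has compact support. Let $\cH_s$ be the subspace obtained from supports in $(-\infty,s]$. The shift by $T$ defines a unitary operator $U$ on $\cH$, and $U\cH_s=\cH_{s+T}$.

\begin{ozn}
A family $\xi_{kj}=U^j\xi_{k0}\in\cH$, $k\ge0$, $j\in\mathbb Z$, is a generated sequence if $\sum_k\E|\xi_{k0}|^2<\infty$ and the variables $\xi_{kj}$ with $j<0$ span $\cH_0$.
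\end{ozn}

Every orthonormal basis $\{\widetilde e_k\}$ of $L_2[0,T)$ gives a generated sequence
\begin{equation}\label{coord}
\xi_{kj}=\int_0^T\overline{\widetilde e_k(t)}\,\eta(t+jT)\,dt .
\end{equation}
The trigonometric basis is the choice made in \cite{LM23}. If $\eta$ is mean square continuous, one can also take for $\xi_{k0}$ suitably scaled Faber--Schauder coefficients: the value $\eta(T)$ and the second differences of $\eta$ over the dyadic subintervals of $[0,T]$.

Let $\mu=d\lambda/2\pi$ be the normalized measure on the circle $\mathbb T=\{z=e^{i\lambda}\}$, and let $H^p$ denote the Hardy spaces. The norm of $\ell_2$ is written $|\cdot|$, and $e_0,e_1,\dots$ is its standard basis. The projection onto the span of $e_0,\dots,e_n$ is $P_n$, and $Q_n=I-P_n$.

We fix a generated sequence and assume throughout that it has a spectral density $w$:
\[
\E\,\xi_{kj}\overline{\xi_{nl}}=\int z^{j-l}\la w(z)e_k,e_n\ra\,d\mu .
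\]
The operators $w(z)$ are nonnegative and $\int\operatorname{Tr}w\,d\mu<\infty$. Lemma \ref{dual}, Theorem \ref{main} and Corollary \ref{suff} use only $\int\|w\|d\mu<\infty$, and so apply to any stationary sequence with such a density.

\section{Extrapolation problem for processes with periodically correlated increments}

\subsection{The optimal estimate and the dual space}

By \cite[Lemma 2.1]{LM23}, $A\xi=B\xi-V\xi$. Here $V\xi$ is a linear functional of the observed values on $[-\tau Td,0)$, and
\[
B\xi=\int_0^\infty b(t)\eta(t)\,dt,\qquad b(t)=\sum_{l\ge0}\binom{l+d-1}{d-1}a(t+l\tau T).
\]
Put $Y=B\xi$ and let $\widehat Y$ be its projection onto $\cH_0$. As in \cite{LM23}, the optimal estimate is $\widehat A\xi=\widehat Y-V\xi$, and its error is $\Delta=\E|Y-\widehat Y|^2$.

From now on $Y$ may be any element of $\cH$. We say that $Y$ has \emph{horizon} $N$ if $Y\in\cH_{(N+1)T}$. This is the case for $A_{NT}\xi$ with square integrable $a$. For a sequence \eqref{coord}, the assumptions of \cite{LM23} on $a$ imply that
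\begin{equation}\label{summ}
Y=\sum_{j,k\ge0}b_{kj}\xi_{kj},\qquad \sum_{j\ge0}|b_j|<\infty,\qquad b_j=(b_{kj})_{k\ge0}.
\end{equation}
Whenever \eqref{summ} holds we write $B(z)=\sum_jb_jz^j$.

For $x\in\ell_2$ set
\begin{equation}\label{leg}
\la w^{-1}x,x\ra=\sup_{y\in\ell_2}\{2\operatorname{Re}\la x,y\ra-\la wy,y\ra\}.
\end{equation}
If $x$ is in the range of $w^{1/2}$, this equals $|w^{-1/2}x|^2$, where $w^{-1/2}x$ is the preimage of least norm. Otherwise it is infinite. The \emph{dual space} is
\[
\cC=\Big\{c\in H^1(\ell_2):\ \|c\|_{\cC}^2=\int\la w^{-1}c,c\ra\,d\mu<\infty\Big\}.
\]
Multiplication by $s\in H^\infty$ acts on $\cC$ with norm at most $\|s\|_\infty$. Let $J:\cH\to L_2(\mu;\ell_2)$ be the isometry given by $J\xi_{kj}=z^jw^{1/2}e_k$.

\begin{lema}\label{dual}
The map $\gamma\mapsto c_\gamma=w^{1/2}J\gamma$ is unitary from $\cH\ominus\cH_0$ onto $\cC$. It carries $U$ to multiplication by $z$, and
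\begin{equation}\label{coef}
\int z^{-j}\la c_\gamma,e_k\ra\,d\mu=\E\,\gamma\overline{\xi_{kj}} .
\end{equation}
Define $L(c_\gamma)=\E\gamma\overline Y$, and let $C\in\cC$ satisfy $L(c)=\la c,C\ra_{\cC}$ for all $c\in\cC$. Then
\begin{equation}\label{exact}
J\widehat Y=JY-w^{-1/2}C,\qquad \Delta=\|C\|_{\cC}^2=\|L\|^2 .
\end{equation}
Under \eqref{summ}, $JY=w^{1/2}B$ and $L(c)=\int\la c,B\ra d\mu$.
\end{lema}

\begin{proof}
For $g\in L_2(\mu;\ell_2)$ the function $w^{1/2}g$ is integrable. Its Fourier coefficients are the inner products of $g$ with the vectors $J\xi_{kj}$. This gives \eqref{coef}, and it shows that $g\perp J\cH$ exactly when $w^{1/2}g=0$. Hence $J\cH$ consists of all $g$ with $g(z)\perp\ker w(z)$ a.e.

By \eqref{coef}, $\gamma\perp\cH_0$ if and only if $c_\gamma\in H^1(\ell_2)$. The map is therefore unitary, with inverse $c\mapsto J^{-1}w^{-1/2}c$. For $\gamma\perp\cH_0$ we have $\E\gamma\overline Y=\E\gamma\overline{(Y-\widehat Y)}$. So $C=c_{Y-\widehat Y}$, which proves \eqref{exact}. The remaining assertions follow from the definition of $J$.
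\end{proof}

\subsection{Classical extrapolation problem}

In place of \eqref{oldmin} we impose the \emph{componentwise minimality condition}
\begin{equation}\label{M}
\int\la w^{-1}e_k,e_k\ra\,d\mu<\infty,\qquad k=0,1,\dots\tag{M}
\end{equation}
It says that $e_k\in\cC$ for every $k$, which is what is needed to define
\[
\mathbf F_{(k,j),(n,l)}=\la z^le_n,z^je_k\ra_{\cC}=\int z^{l-j}\la w^{-1/2}e_n,w^{-1/2}e_k\ra\,d\mu,\qquad
\mathbf b_{(k,j)}=\overline{L(z^je_k)}
\]
for nonnegative indices. Under \eqref{summ} we have $\mathbf b_{(k,j)}=b_{kj}$, so these are the matrix and the vector of \eqref{old}. Let $\mathbf F_n$ and $\mathbf b_n$ be the sections with all indices at most $n$, and put
\[
C_n=\sum_{k,j=0}^n(\mathbf F_n^{-1}\mathbf b_n)_{(k,j)}\,z^je_k .
\]
Since $\mathbf F_n$ is a Gram matrix, $C_n$ is the projection of $C$ onto the span of the $z^je_k$ with $0\le k,j\le n$. Let $\cC^\circ$ be the closed span in $\cC$ of all $z^je_k$ with $k,j\ge0$. Then $C_n$ converges to the projection of $C$ onto $\cC^\circ$, and
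\begin{equation}\label{circ}
\Delta^\circ:=\lim_{n\to\infty}\la\mathbf F_n^{-1}\mathbf b_n,\mathbf b_n\ra=\big\|L|_{\cC^\circ}\big\|^2\le\Delta .
\end{equation}
If $\mathbf F$ is bounded and invertible and $\mathbf b$ is square summable, then $\Delta^\circ$ equals \eqref{old}. Indeed, both numbers are the supremum of $2\operatorname{Re}\la\mathbf b,x\ra-\la\mathbf Fx,x\ra$ over finitely supported $x$.

The proof in \cite{LM23} treats the equations $\la C,z^je_k\ra_{\cC}=\mathbf b_{(k,j)}$ as determining $C$. They do so precisely when $\cC^\circ=\cC$. To compare the two spaces we use the maximal, or first canonical, coherence (see Brillinger \cite{Bril})
\[
\rho_n(z)=\sup\big\{|\la w(z)x,y\ra|:\ x=P_nx,\ y=Q_ny,\ \la w(z)x,x\ra\le1,\ \la w(z)y,y\ra\le1\big\}.
\]
Put $\psi_n=-\log(1-\rho_n^2)\in[0,\infty]$. Minimizing $\la w(x+ty),x+ty\ra$ over $t\in\mathbb C$ shows that $e^{-\psi_n(z)}$ is the largest number in $[0,1]$ for which
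\begin{equation}\label{cut}
e^{-\psi_n}\la wP_nx,P_nx\ra\le\la wx,x\ra,\qquad x\in\ell_2 .
\end{equation}
Our second assumption is
\begin{equation}\label{Lc}
\liminf_{n\to\infty}\int\psi_n\,d\mu<\infty .\tag{L}
\end{equation}
It holds if and only if some subsequence of the measures $\psi_n\mu$ converges weakly, that is, against continuous functions, to a finite measure.

\begin{ozn}
Under \eqref{Lc}, the defect measure $\sigma(w)$ is the largest measure dominated by the singular part of every finite weak limit of a subsequence of $\psi_n\mu$.
\end{ozn}

For a finite positive measure $\nu$ on $\mathbb T$ let
\[
S_\nu(z)=\exp\Big(-\frac12\int\frac{\omega+z}{\omega-z}\,d\nu(\omega)\Big),\qquad |z|<1 .
\]
If $\nu=v\mu$, then $S_\nu$ is outer and $|S_\nu|^2=e^{-v}$ on $\mathbb T$. If $\nu$ is singular, then $S_\nu$ is inner.

For a function $\phi$ analytic in the disc, let $\mathsf M_N(\phi)$ be the lower triangular Toeplitz matrix of order $N+1$ whose first column consists of the first $N+1$ Taylor coefficients of $\phi$. Define
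\[
\Gamma_N(\sigma)=\|\mathsf M_N(1/S_\sigma)\|^2 .
\]
With $\kappa=\sigma(\mathbb T)$ we have
\begin{equation}\label{Gam}
e^{\kappa}=\Gamma_0(\sigma)\le\Gamma_N(\sigma)\le\exp\big(\kappa+4\sqrt{N\kappa}\big).
\end{equation}
For the last inequality, conjugate by $\operatorname{diag}(r^j)$ to get $\|\mathsf M_N(\phi)\|\le r^{-N}\max_{|z|=r}|\phi|$. Taking $r=e^{-x}$ gives $\log\Gamma_N\le2Nx+\kappa(1+2/x)$, and it remains to minimize over $x>0$.

\begin{thm}\label{main}
Let the spectral density $w$ satisfy \eqref{M} and \eqref{Lc}, and let $\sigma=\sigma(w)$. Then
\begin{equation}\label{incl}
S_\sigma\,\cC\subset\cC^\circ ,
\end{equation}
and the following statements hold.

(a) If $\sigma=0$, then for every $Y\in\cH$ the optimal estimate and its error are given by
\begin{equation}\label{formula}
J\widehat Y=JY-\lim_{n\to\infty}w^{-1/2}C_n,\qquad
\Delta=\lim_{n\to\infty}\la\mathbf F_n^{-1}\mathbf b_n,\mathbf b_n\ra ,
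\end{equation}
where the first limit is taken in $L_2(\mu;\ell_2)$.

(b) For any $\sigma$ and every $Y$ of horizon $N$,
\begin{equation}\label{bound}
\Delta^\circ\le\Delta\le\Gamma_N(\sigma)\,\Delta^\circ .
\end{equation}
\end{thm}

Under \eqref{summ}, the first formula in \eqref{formula} is the rigorous form of the expression $B-w^{-1}C$. Up to the factor $(1-e^{-i\lambda\tau})^d(i\lambda)^{-d}$, this is the spectral characteristic proposed in \cite{LM23}.

\begin{proof}
We use two classical results.
\begin{itemize}
\item A nonzero weak* closed ideal of $H^\infty$ has the form $\theta H^\infty$ with $\theta$ inner \cite[Chapter II, Section 7]{Gar}.
\item (Carath\'eodory--Fej\'er; see \cite{Sar}.) For $\phi$ analytic in the disc there is $q\in H^\infty$ with the same first $N+1$ Taylor coefficients and $\|q\|_\infty=\|\mathsf M_N(\phi)\|$.
\end{itemize}

For $c\in\cC$ put $\mathcal I_c=\{s\in H^\infty:sc\in\cC^\circ\}$. A function $s$ belongs to $\mathcal I_c$ if and only if
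\[
\int s\,\la w^{-1/2}c,w^{-1/2}c'\ra\,d\mu=0\quad\text{for all }c'\in\cC\ominus\cC^\circ .
\]
So $\mathcal I_c$ is weak* closed. It is invariant under multiplication by $z$, hence, by Fej\'er approximation, it is an ideal. Two facts follow. First, $H^\infty\cC^\circ\subset\cC^\circ$. Second, if $\mathcal I_c$ contains an outer function, then $c\in\cC^\circ$.

\emph{Step 1: if $c\in\cC$ and $c=P_nc$, then $c\in\cC^\circ$.} Write $c=\sum_{k\le n}c_ke_k$ and let $s$ be outer with $|s|=(1+|c|)^{-1}$. Each $sc_k$ lies in $H^\infty$, so $sc=\sum_{k\le n}(sc_k)e_k\in\cC^\circ$. Since $s$ is outer, $c\in\cC^\circ$.

\emph{Step 2: damped truncations.} Let $\psi_n\mu\to\nu$ weakly along a subsequence, with $\nu$ finite. For $n$ in this subsequence put $s_n=S_{\psi_n\mu}$. Then $s_n\to S_\nu$ locally uniformly in the disc.

Fix $c\in\cC$. Given $y\in\ell_2$, put $y'=\overline{s_n}P_ny$. By \eqref{cut}, $\la wy',y'\ra\le\la wy,y\ra$. Therefore
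\[
2\operatorname{Re}\la s_nP_nc,y\ra-\la wy,y\ra\le2\operatorname{Re}\la c,y'\ra-\la wy',y'\ra\le\la w^{-1}c,c\ra .
\]
Thus $\|s_nP_nc\|_{\cC}\le\|c\|_{\cC}$, and $s_nP_nc\in\cC^\circ$ by Step 1.

This bounded sequence has a weak limit point in $\cC^\circ$. By \eqref{coef}, the Taylor coefficients of the components are continuous functionals on $\cC$. Those of $s_nP_nc$ converge to those of $S_\nu c$. The limit point is therefore $S_\nu c$, and $S_\nu c\in\cC^\circ$.

\emph{Step 3: the common singular part.} The weak* closed ideal $\bigcap_{c}\mathcal I_c$ contains $S_\nu$ for every limit $\nu$ as above. Write it as $\theta H^\infty$. Then $\theta$ divides the inner factor of $S_\nu$, which is $S_{\nu_s}$, where $\nu_s$ is the singular part of $\nu$. So, up to a constant, $\theta=S_{\sigma'}$ with $\sigma'\le\nu_s$ for every $\nu$. Hence $\sigma'\le\sigma$ and $S_\sigma\in\theta H^\infty$. This proves \eqref{incl}.

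If $\sigma=0$, we obtain $\cC^\circ=\cC$ and $C_n\to C$. Now (a) follows from Lemma \ref{dual}.

\emph{Step 4: finite horizon.} Let $Y$ have horizon $N$. For $\gamma\perp\cH_0$ the variable $U^{N+1}\gamma$ is orthogonal to $Y$, so $L$ vanishes on $z^{N+1}\cC$. Choose $q\in H^\infty$ with the first $N+1$ Taylor coefficients of $1/S_\sigma$ and with $\|q\|_\infty^2=\Gamma_N(\sigma)$. Then $qS_\sigma-1\in z^{N+1}H^\infty$. For every $c\in\cC$ we have $qS_\sigma c\in\cC^\circ$, and consequently
\[
|L(c)|^2=|L(qS_\sigma c)|^2\le\Delta^\circ\|qS_\sigma c\|_{\cC}^2\le\Gamma_N(\sigma)\Delta^\circ\|c\|_{\cC}^2 .
\]
Together with \eqref{exact} and \eqref{circ}, this proves \eqref{bound}.
\end{proof}

\begin{zau}
Condition \eqref{M} can be relaxed to $\log(1+\la w^{-1}e_k,e_k\ra)\in L_1$ for all $k$. Let $o_k$ be outer with $|o_k|^{-2}=1+\la w^{-1}e_k,e_k\ra$, and replace $e_k$ by $o_ke_k$ in the definitions of $\mathbf F$, $\mathbf b$, $C_n$ and $\cC^\circ$. The only change in the proof is that $s$ is multiplied by $o_0\cdots o_n$ in Step 1.
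\end{zau}

\begin{nas}\label{suff}
Let \eqref{M} hold. Formulas \eqref{formula} are valid for every $Y\in\cH$ in each of the following cases:

(a) some subsequence of $\psi_n$ is uniformly integrable;

(b) $D(z)\le w(z)\le m(z)D(z)$ a.e., where $D(z)\ge0$ is diagonal and $m\ge1$ is a scalar function with $\log m\in L_1$.
\end{nas}

\begin{proof}
In case (a) a further subsequence converges weakly in $L_1$. One of the limit measures is then absolutely continuous, so $\sigma(w)=0$. In case (b), $\la wP_nx,P_nx\ra\le m\la Dx,x\ra\le m\la wx,x\ra$. Thus $\psi_n\le\log m$, and (a) applies.
\end{proof}

Under \eqref{summ} the error, as a function of the density, is
\begin{equation}\label{primal}
\Delta(w)=\inf_h\int\la w(B-h),B-h\ra\,d\mu ,
\end{equation}
where $h$ runs over the finite linear combinations of the $z^je_k$ with $j<0$. The familiar device of adding white noise now removes all conditions on $w$.

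\begin{nas}\label{ridge}
Let $w$ be any spectral density and let \eqref{summ} hold. For every $\eps>0$ formulas \eqref{formula} are valid for the density $w+\eps I$ and the same $B$, and
\[
\Delta(w)=\lim_{\eps\downarrow0}\Delta^\circ(w+\eps I).
\]
Let $C^\eps$ be the limit of the $C_n$ for $w+\eps I$. The estimates with spectral characteristics $h^\eps=B-(w+\eps I)^{-1}C^\eps$ converge to $\widehat Y$ in mean square as $\eps\downarrow0$.
\end{nas}

\begin{proof}
We have $\eps I\le w+\eps I\le(\eps+\|w\|)I$, so \eqref{M} holds and Corollary \ref{suff}(b) applies. Interchanging the infima over $\eps$ and $h$ in \eqref{primal} gives $\Delta(w+\eps I)\downarrow\Delta(w)$.

The function $h^\eps$ is a limit of admissible $h$ in the norm weighted by $w+\eps I$, hence also in the norm weighted by $w$. It defines $\widehat Y^\eps\in\cH_0$ with error at most $\Delta(w+\eps I)$. By orthogonality, $\E|\widehat Y^\eps-\widehat Y|^2\le\Delta(w+\eps I)-\Delta(w)$.
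\end{proof}

\begin{exm}
The choice of the generated sequence matters. Let $\eta$ be mean square continuous. For a sequence \eqref{coord}, the equality $e_k=c_\gamma$ forces the continuous function $\E\gamma\overline{\eta(t)}$ to equal $\overline{\widetilde e_k}$ on $[0,T)$ and to vanish elsewhere. So \eqref{M} fails for the trigonometric basis, and Corollary \ref{ridge} is the statement to use there.

Now take the Faber--Schauder coefficients of an Ornstein--Uhlenbeck process. Its reproducing kernel space is the Sobolev space $W_2^1(\mathbb R)$. The system biorthogonal to the coefficients consists of hat functions, which after normalization form a Riesz basis of this space. Hence \eqref{M} holds, and so does Corollary \ref{suff}(b) with constant $D$ and $m$. The same is true for every mean square continuous periodically correlated $\eta$ whose covariance form lies between two positive multiples of the Ornstein--Uhlenbeck one.
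\end{exm}

\begin{exm}
Let $\{z_n\}$ be dense in $\mathbb T$, and define $r_n\ge0$ by $1-r_n^2=|(z-z_n)/2|^{1/2}$. Let $w$ have entries $w_{kl}=w_{lk}=2^{-k-l}r_k\cdots r_{l-1}$ for $k\le l$. For fixed $z$ this is the covariance matrix of a Gaussian Markov chain. Hence $\rho_n=r_n$ and, with $r_{-1}=0$,
\[
\la w^{-1}e_k,e_k\ra\le4^k\big[(1-r_{k-1}^2)^{-1}+(1-r_k^2)^{-1}\big].
\]
So \eqref{M} holds. The $\psi_n$ are rotations of one integrable function, and Corollary \ref{suff}(a) applies. Yet $\sup_n\psi_n=\infty$ everywhere, so $w(z)$ is not comparable with a diagonal operator at any frequency.
\end{exm}

\subsection{The greatest value of the ratio of the errors}

\begin{thm}\label{sharp}
Let $\sigma$ be a finite positive singular measure on $\mathbb T$, let $N\ge0$, and let $\Gamma<\Gamma_N(\sigma)$. For any $d$ and $T$, and for $\tau=1$, there exist a process with mean square continuous periodically correlated increments, a generated sequence \eqref{coord} and a functional $A_{NT}\xi$ such that \eqref{M} and \eqref{Lc} hold and
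\[
\sigma(w)=\sigma,\qquad \Delta^\circ>0,\qquad \Delta>\Gamma\Delta^\circ .
\]
\end{thm}

In view of \eqref{Gam}, formulas \eqref{formula} hold for all densities satisfying \eqref{M} and \eqref{Lc} with a given defect measure if and only if that measure is zero.

The densities in Theorem \ref{sharp} are rank one perturbations of a constant diagonal operator. They come from a telescoping series of analytic functions whose sum on the circle is not analytic.

\begin{lema}\label{tel}
Let $v_n\ge0$ be bounded measurable functions such that $v_n\mu$ converges weakly to a finite singular measure $\sigma$. Put $S=S_\sigma$ and $G_n=\{v_n>\log4\}$. Fix $N\ge0$ and $0<\eps<1$. After passing to a subsequence $v_0,v_1,\dots$, there exist $u=(u_k)_{k\ge0}$ with $u_k\in H^\infty$, functions $\alpha_k\in z^{N+1}H^\infty$, $k\ge1$, and a polynomial $p$ with the following properties:

(i) $u_0=1/S_{v_0\mu}$ and $\|\mathsf M_N(u_0)-\mathsf M_N(1/S)\|\le\eps$;

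(ii) $|u|\le3+2\sum_ne^{v_n/2}1_{G_n}<\infty$ a.e.;

(iii) $\sum_k\|\alpha_k\|_2^2\le\eps^2$, $\|p\|_\infty\le\eps$, and $u_0-\sum_{k\ge1}\alpha_ku_k=\overline S+p$ a.e.;

(iv) $\min(|P_nu|,|Q_nu|)^2\le4e^{v_n+y_n}$ a.e., where $y_n\ge0$ and $\int y_n\,d\mu\to0$.
\end{lema}

\begin{proof}
Put $s_n=S_{v_n\mu}$ and $\phi_n=1/s_n\in H^\infty$. Then $|\phi_n|=e^{v_n/2}$ and $G_n=\{|\phi_n|>2\}$. The functions $s_n$ are bounded by one and converge to $S$ locally uniformly in the disc, hence weakly in $H^2$. Since $|S|=1$ a.e.,
\[
\|s_n-S\|_2^2\le2-2\operatorname{Re}\int s_n\overline S\,d\mu\to0 .
\]
Let $\Pi$ denote the Taylor polynomial of degree $N$. Then
\[
\delta_n:=\|s_n-S\|_2+\|\Pi(\phi_n-1/S)\|_\infty\to0 .
\]
On $G_n$ we have $|s_n-S|>1/2$, so $\mu(G_n)\le4\delta_n^2$. Choose the subsequence inductively so that, after renumbering,
\begin{equation}\label{fast}
\delta_n\le\eps\,4^{-n}/40\quad(n\ge0),\qquad \mu(G_n)\log K_{n-1}\le2^{-n}\quad(n\ge1),
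\end{equation}
where $K_n=1+2\sum_{j\le n}\|\phi_j\|_\infty$. Put $g_n=|\phi_n|1_{G_n}$ and $u_0=\phi_0$. Property (i) holds because $\delta_0\le\eps$.

For $k\ge1$ let $u_k$ be the outer function with $|u_k|=2^{-k}+g_{k-1}+g_k$. It is invertible in $H^\infty$. Since $|u_0|\le2+g_0$, we have $\sum_k|u_k|\le3+2\sum_ng_n$. The last sum is finite a.e.\ by the Borel--Cantelli lemma. This proves (ii).

Define
\[
p_k=\Pi(\phi_{k-1}-\phi_k),\qquad \alpha_k=\frac{\phi_{k-1}-\phi_k-p_k}{u_k}\in z^{N+1}H^\infty,\qquad p=\sum_{k\ge1}p_k .
\]
Here $\|p_k\|_\infty\le\delta_{k-1}+\delta_k\le\eps4^{-k}/8$. So $p$ is a polynomial of degree at most $N$ with $\|p\|_\infty\le\eps$.

On $G_{k-1}\cup G_k$ we have $|u_k|\ge\max(|\phi_{k-1}|,|\phi_k|)>2$, whence $|\alpha_k|\le3$. Outside this set, $|\phi_{k-1}-\phi_k|\le4|s_{k-1}-s_k|$ and $|u_k|=2^{-k}$. It follows that
\[
\|\alpha_k\|_2\le(6+5\cdot2^k)(\delta_{k-1}+\delta_k)\le\eps2^{-k}.
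\]
Moreover,
\[
u_0-\sum_{k=1}^n\alpha_ku_k=\phi_n+\sum_{k=1}^np_k .
\]
By \eqref{fast}, $s_n\to S$ a.e., so $\phi_n\to\overline S$ a.e. This proves (iii).

Finally, let $G'_n=\bigcup_{j>n}G_j$. Outside $G'_n$ we have $|Q_nu|\le1+g_n\le2e^{v_n/2}$, while $|P_nu|\le K_n$ a.e.\ on $\mathbb T$. Thus (iv) holds with $y_n=2(\log K_n)1_{G_n'}$. Since $K_n$ increases, \eqref{fast} gives $\int y_nd\mu\le2^{1-n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Apply Lemma \ref{tel}, taking for $v_n$ the Poisson integrals of $\sigma$ on circles with radii tending to one. Fix $R>0$. Choose $t_k>0$ with $t_0=1$ and $\sum_kt_k(1+\|u_k\|_\infty)<\infty$, and put
\begin{equation}\label{wdef}
\Lambda=\operatorname{diag}(t_k),\qquad W=I+R^2uu^*,\qquad w=\Lambda W\Lambda .
\end{equation}
The trace of $w$ is bounded. Since $w\ge\Lambda^2$, condition \eqref{M} holds. For a.e.\ $z$ the operator $W(z)$ is bounded. So, by \eqref{leg}, $\la w^{-1}x,x\ra$ is finite exactly when $x=\Lambda y$ with $y\in\ell_2$, and then it equals $\la W^{-1}y,y\ra$.

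\emph{The process.} Take a stationary sequence $\xi_{kj}$ with density $w$ and set
\[
\eta(t+jT)=\sqrt{2/T}\,\sum_{k\ge0}\xi_{kj}\sin\frac{\pi(k+1)t}{T},\qquad0\le t<T .
\]
The series converges uniformly in mean square, and its terms vanish at both ends of the period. So $\eta$ is mean square continuous and periodically correlated, and \eqref{coord} holds for the sine basis. Put $\xi=0$ on $[-dT,0)$ and extend $\xi$ in both directions by the equation $\xi^{(d)}(t,T)=\eta(t)$.

Let $\beta(z)=\sum_{j=0}^N\beta_jz^j$ with $\|\beta\|_2=1$. We identify such polynomials with their coefficient vectors. Let $Y=\sum_j\beta_j\xi_{0j}$, so that $B=\beta e_0$. The map $a\mapsto b$ is invertible on $L_2[0,(N+1)T]$, so $Y$ corresponds to a functional $A_{NT}\xi$.

\emph{Lower bound for $\Delta$.} Let $\chi$ be a polynomial of degree at most $N$, and let $c=R\chi\Lambda u\in H^\infty(\ell_2)$. Since $w\ge R^2(\Lambda u)(\Lambda u)^*$, we have $\|c\|_{\cC}\le\|\chi\|_2$. Also $L(c)=R\la\mathsf M_N(u_0)\chi,\beta\ra$. Therefore
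\begin{equation}\label{low}
\Delta\ge R^2|\mathsf M_N(u_0)^*\beta|^2 .
\end{equation}

\emph{Bounds for $\Delta^\circ$.} Put $X=e_0-\sum_{k\ge1}\overline{\alpha_k}\,e_k$. By (iii),
\begin{equation}\label{X}
\la u,X\ra=\overline S+p,\qquad \la WX,X\ra\le1+\sum_{k\ge1}|\alpha_k|^2+R^2(1+\eps)^2 .
\end{equation}
For every $c\in\cC$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
|\la\Lambda^{-1}c,X\ra|^2\le\la w^{-1}c,c\ra\la WX,X\ra\quad\text{a.e.}
\end{equation}
Let $c$ be a finite linear combination of the $z^je_k$ with $j\ge0$. Since $\alpha_k\in z^{N+1}H^\infty$,
\[
L(c)=\int\overline\beta\,\la\Lambda^{-1}c,X\ra\,d\mu .
\]
Using \eqref{X}, \eqref{CS} and $\|\beta\|_\infty^2\le N+1$, we obtain the second inequality in
\begin{equation}\label{up}
1\le\Delta^\circ\le1+(N+1)\eps^2+R^2(1+\eps)^2 .
\end{equation}
The first one follows by testing $L$ on $c=\beta e_0$.

Choose $\beta$ with $|\mathsf M_N(1/S)^*\beta|^2=\Gamma_N(\sigma)$. By (i), \eqref{low} and \eqref{up},
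\[
\frac{\Delta}{\Delta^\circ}\ge\frac{R^2\big(\Gamma_N(\sigma)^{1/2}-\eps\big)^2}{N+2+R^2(1+\eps)^2}.
\]
This exceeds $\Gamma$ when $\eps$ is small and $R$ is large.

\emph{The defect measure.} For $x\in\ell_2$ the number $|\la x,P_nu\ra|$ is at most $|P_nu||x|$, and also at most $|\la x,u\ra|+|Q_nu||x|$. Hence
\[
\la WP_nx,P_nx\ra\le\big(2+2R^2\min(|P_nu|,|Q_nu|)^2\big)\la Wx,x\ra .
\]
The same inequality holds for $w$, because $\Lambda$ commutes with $P_n$. By (iv),
\[
\psi_n\le\log(2+8R^2)+v_n+y_n .
\]
So \eqref{Lc} holds, and every weak limit point of $\psi_n\mu$ is at most $\log(2+8R^2)\mu+\sigma$. Thus $\sigma(w)\le\sigma$.

For the reverse inequality put $S'=S_{\sigma(w)}$. By Theorem \ref{main}, $S'\Lambda u\in\cC^\circ$. For $j\ge1$ the functional $c\mapsto\int z^j\la\Lambda^{-1}c,X\ra d\mu$ is continuous on $\cC$ by \eqref{X} and \eqref{CS}. It vanishes on every $z^le_k$ with $l\ge0$, and hence on $\cC^\circ$. Consequently
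\[
\int z^jS'(\overline S+p)\,d\mu=0,\qquad j\ge1 .
\]
This means that $S'\overline S\in H^\infty$. So $S$ divides $S'$, and $\sigma\le\sigma(w)$.
\end{proof}

The same construction shows that the logarithmic condition in Corollary \ref{suff}(b) is necessary for each individual envelope $m\ge2$.

\begin{nas}\label{env}
Let $m:\mathbb T\to[2,\infty)$ be measurable. Consider the densities which satisfy \eqref{M} and $D\le w\le mD$ for some diagonal $D(z)\ge0$. Formulas \eqref{formula} hold for all these densities and all $Y$ if and only if $\log m\in L_1$. If $\log m\notin L_1$, the ratio $\Delta/\Delta^\circ$ is unbounded on this class, already for horizon $0$ and constant $D$.
\end{nas}

\begin{proof}
Only the last assertion is left to prove. By compactness there is a point $z_*$ such that $\log m$ is integrable in no neighbourhood of $z_*$. Fix $\kappa>0$. By monotone convergence we can choose successively radii $r_n\downarrow0$ and bounded functions $v_n$, supported in $\{r_{n+1}<|z-z_*|<r_n\}$, with $0\le v_n\le\log m$ and $\int v_nd\mu=\kappa$. Then $v_n\mu$ converges weakly to the point mass $\kappa$ at $z_*$.

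Apply Lemma \ref{tel} with $N=0$ and $\eps=1/2$. The sets $G_n$ are disjoint, so $|u|\le3+2\sqrt m\le5\sqrt m$. For $R^2=1/50$ the density \eqref{wdef} satisfies $\Lambda^2\le w\le m\Lambda^2$. Inequalities \eqref{low} and \eqref{up} give $\Delta\ge e^\kappa/50$ and $1\le\Delta^\circ<2$. The number $\kappa$ was arbitrary.
\end{proof}

\section{Minimax (robust) method of extrapolation}

Suppose now that the spectral density is known only to belong to a class $\cD$ of densities with integrable trace. The coefficients in \eqref{summ} are fixed.

\begin{ozn}
The least favourable error in the class $\cD$ is $\sup_{w\in\cD}\Delta(w)$.
\end{ozn}

In \cite[Section 3]{LM23} least favourable densities are sought by maximizing \eqref{old}. For a general convex class, maximizing $\Delta^\circ$ gives a wrong value. Indeed, both $\Delta$ and $\Delta^\circ$ increase with $w$, so on $\cD=\{w:w\le w_1\}$, where $w_1$ satisfies \eqref{M}, both are greatest at $w_1$. By Theorem \ref{sharp} the two maxima can differ by an arbitrarily large factor. For restrictions on the diagonal this does not happen.

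\begin{thm}\label{lf}
Let \eqref{summ} hold. Let $\cD$ be a convex class in which membership depends only on the diagonal entries of the density. Suppose that some member of $\cD$ satisfies \eqref{M}. Then
\[
\sup_{w\in\cD}\Delta(w)=\sup\{\Delta^\circ(w):\ w\in\cD\text{ satisfies \eqref{M}}\}.
\]
The right-hand side is unchanged if we also require \eqref{Lc} and $\sigma(w)=0$.
\end{thm}

\begin{proof}
By \eqref{circ}, the right-hand side does not exceed the left-hand side. Let $D$ be the diagonal part of a member $w_1$ of $\cD$ satisfying \eqref{M}. Then $D\in\cD$. It satisfies \eqref{M}, because $\la w_1e_k,e_k\ra^{-1}\le\la w_1^{-1}e_k,e_k\ra$.

For $w\in\cD$ and $0<\eps<1$ put
\[
w^{(n)}=(1-\eps)\big(P_nwP_n+Q_n(\operatorname{diag}w)Q_n\big)+\eps D .
\]
This density belongs to $\cD$ and satisfies \eqref{M}. Its functions $\psi_j$ vanish for $j\ge n$, so its defect measure is zero. By Theorem \ref{main} and \eqref{primal},
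\[
\Delta^\circ(w^{(n)})=\Delta(w^{(n)})\ge(1-\eps)\inf_h\int\la w(P_nB-h),P_nB-h\ra\,d\mu .
\]
Since $P_nB\to B$ uniformly, the infimum tends to $\Delta(w)$. It remains to let $\eps\to0$.
\end{proof}

The theorem covers the classes $\cD_0^2$ and $\cD_0^3$ of \cite{LM23}, which prescribe a positive total power, or positive summable powers of the components. For $\tau=1$ it also covers the classes $\cD_{1\delta}^2$ and $\cD_{1\delta}^3$ with positive radii, which bound the $L_1$ deviations of the trace or of the diagonal entries from those of a given density. In the first two classes a constant diagonal density satisfies \eqref{M}. In the last two, one adds a small positive constant diagonal operator of trace class to the given density.

\section{Conclusions}

We have replaced the trace minimality condition in the extrapolation problem for processes with periodically correlated increments by conditions which can be met in infinite dimension. Under componentwise minimality and the coherence condition \eqref{Lc}, the accuracy of the inverse density formula is controlled by one singular measure $\sigma$. If $\sigma=0$, the formula gives the optimal estimate and its error. For functionals of $N+1$ periods, the supremum of the ratio of the true error to the computed one, over densities with defect measure $\sigma$, is exactly $\Gamma_N(\sigma)$.

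This sharpness concerns the class of densities with a given defect measure. We do not claim that the formula fails for every individual density with $\sigma\ne0$. The measure $\sigma$ also depends on the generated sequence chosen.

For functionals with absolutely summable coefficients, a regularized formula holds for every spectral density. For these functionals the unregularized formula gives the correct least favourable error in convex classes which are defined by restrictions on the diagonal and contain a componentwise minimal density.

\end{document}
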